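# On the Best Possible Uniform Error Bounds for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform error bounds for kernel ridge regression pay for uniformity through a scaling factor. Let $\kappa_t$ be the ratio of this factor to the one needed at a single input. For Hölder kernels in dimension $d$, it is of order at most $\sqrt{d\ln t}$. Existing results imply that kernel ridge regression matches, up to a factor $O(\kappa_t)$, every uniform bound that any estimator satisfies. We show that this factor can be improved to $\sqrt{\kappa_t}$, and no further. The improvement holds for every kernel and every deterministic input sequence, uniformly over inputs and time. It requires only that the regularization parameter be the geometric mean of its pointwise and uniform tunings. The matching lower bound applies to all estimators, including nonlinear ones, and holds for the squared exponential, smooth Matérn and linear kernels. We also give a clipped estimator whose factor is the fourth root of a local dimension. For the exponential kernel on an interval, it attains every attainable bound up to a universal constant, which no linear estimator does.

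## 1 Introduction

Safety certificates for learned models rest on error bounds that hold simultaneously over all inputs and sample sizes. For kernel ridge regression (KRR), such bounds were given by Abbasi-Yadkori (2013) and Fiedler et al. (2021), among others. Teutsch et al. (2026) sharpen them for deterministic inputs. They separate an exploration term from a noise term, and multiply only the latter by a scaling factor that depends on a covering number.

To ask how far such results can be improved, one needs a benchmark. There is no smallest uniform bound, because width can be traded between inputs. Indeed, Teutsch et al. (2026) note that their bounds tighten when only part of the domain matters. We therefore compare an estimator with *all* bounds that *any* estimator satisfies. Its competitive ratio is the factor by which these bounds must be inflated to become valid for it. A small ratio means that the model can be fitted first, and the regions that need tight certificates chosen later.

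**Contributions.** We determine the order of the optimal competitive ratio; see Table 1.

1. Suitably regularized KRR has ratio $O(\sqrt{\kappa_t})$ for all kernels and inputs. The two natural tunings have worst-case ratio of order $\kappa_t$.
2. No estimator has a worst-case ratio of smaller order than $\sqrt{\kappa_t}$. Thus neither sharper concentration inequalities nor nonlinear estimators can improve on the first result in general.
3. A clipped version of KRR replaces the global quantity $\kappa_t$ by a local dimension, again with the optimal exponent.

**Outline.** Section 2 defines the benchmark and Section 3 states the main results. Section 4 relates them to earlier work, Section 5 gives two examples, and Section 6 concludes. Complete proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert space norms and $e_i$ for standard basis vectors. Unless stated otherwise, $c$ and $C$ are positive universal constants.

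## 2 Problem Setup

Let $k$ be a kernel on $\mathcal X\subset\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H_k$, and put $\phi(x)=k(\cdot,x)$. We observe $y_i=f(x_i)+M_i$ at deterministic inputs $x_1,x_2,\ldots\in\mathcal X$. The first $t$ outputs and noise variables form the vectors $\mathbf y_t$ and $\mathbf M_t$.

**Assumption 2.1.** For known $B,\sigma_M>0$, we have $\|f\|\le B$ and $\mathbb E[\exp(v^\top\mathbf M_t)]\le\exp(\sigma_M^2\|v\|^2/2)$ for all $t$ and $v\in\mathbb R^t$.

This covers independent and conditionally sub-Gaussian noise, and correlated noise with variance proxy at most $\sigma_M^2\mathbf I_t$.

Fix $\delta\in(0,1/4]$ and let $z=\sqrt{2\ln(1/\delta)}$. We consider the regularization parameters
$$\varrho_n=2^n z\,\sigma_M/B,\qquad n=0,1,2,\ldots$$
With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, the KRR weights, estimate and posterior variance are
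$$\mathbf h_{t,n}(x)=(\mathbf K_t+\varrho_n^2\mathbf I_t)^{-1}\mathbf k_t(x),\qquad \mu_{t,n}(x)=\mathbf h_{t,n}(x)^\top\mathbf y_t,$$
$$\sigma_{t,n}^2(x)=k(x,x)-\mathbf k_t(x)^\top\mathbf h_{t,n}(x).$$
We pad finite vectors with zeros and define the *residual*
$$\mathbf r_{t,n}(x)=\Big(\phi(x)-\sum_{i\le t}[\mathbf h_{t,n}(x)]_i\,\phi(x_i),\ -\varrho_n\mathbf h_{t,n}(x)\Big)\in\mathcal H_k\oplus\ell^2 .$$
Its norm is $\sigma_{t,n}(x)$. Let $\tilde\sigma_{t,n}(x)$ be the norm of its first component. Up to a discretization term, the bound of Teutsch et al. (2026, Theorem 3.2(a)) is
$$B\tilde\sigma_{t,n}(x)+\beta_t\,\sigma_M\|\mathbf h_{t,n}(x)\|,\tag{1}$$
where $\beta_t$ is the scaling factor.

We use a version of $\beta_t$ that absorbs the discretization term. For each $t$, fix a partition of $\mathcal X$ into $Z_t\le\infty$ nonempty cells such that
$$\|\phi(x)-\phi(x')\|\le\sigma_{t,0}(x)/(t+1)\quad\text{whenever $x,x'$ share a cell.}\tag{2}$$
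With $\pi_t=\pi^2t^2/6$, define
$$N_t=\min\{Z_t,5^t\},\qquad\beta_t=\sqrt{2\ln(4\pi_tN_t/\delta)},\qquad\kappa_t=\beta_t/z\ge1.$$

Suppose $\mathcal X$ is compact, $k$ is Hölder of order $p$, and $k(x,x)>0$ on $\mathcal X$. Then $\sigma_{t,0}^2$ is bounded below by a multiple of $1/t$, so a grid of width proportional to $t^{-3/p}$ satisfies (2). In that case $\beta_t$ is at most the scaling factor of Teutsch et al. (2026) for this grid, and $\kappa_t=O(\sqrt{(d/p)\ln t})$ as $t\to\infty$. The alternative $5^t$ corresponds to the factor of order $\sqrt t$ in Fiedler et al. (2021).

### 2.1 Attainable Bounds

An *estimator* is a sequence of measurable maps $(x,\mathbf y_t)\mapsto\hat f_t(x)$. A *bound* is a sequence $\eta$ of deterministic functions $\eta_t:\mathcal X\to(0,\infty]$. The estimator *satisfies* $\eta$ if
$$\mathbb P\big[\forall x\in\mathcal X,\ t\in\mathbb N:\ |f(x)-\hat f_t(x)|\le\eta_t(x)\big]\ge1-\delta\quad\text{whenever }\|f\|\le B.$$

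A bound is *attainable* if some estimator satisfies it under i.i.d. $\mathcal N(0,\sigma_M^2)$ noise. An estimator has *competitive ratio* $(G_t)$ if it satisfies $(G_t\eta_t)$ for every attainable $\eta$.

Our upper bounds on the ratio hold for all noise obeying Assumption 2.1. Our lower bounds use only Gaussian noise.

## 3 Main Results

**Table 1.** Orders of worst-case competitive ratios. The local dimension $D$ is defined in Section 3.2.

| Estimator | Ratio | Matching lower bound applies to |
|---|---|---|
| KRR, $\varrho\asymp z\sigma_M/B$ or $\varrho\asymp\beta_t\sigma_M/B$ | $\kappa_t$ | these tunings |
| KRR, $\varrho\asymp\sqrt{z\beta_t}\,\sigma_M/B$ | $\sqrt{\kappa_t}$ | all estimators |
| Clipped KRR | $\max\{1,(D/z^2)^{1/4}\}$ | all estimators |

Both upper bounds rest on a geometric constraint that every attainable bound obeys.

**Lemma 3.1.** *Let $\eta$ be attainable and $n\ge0$. For $a=(t,x)$ with $\eta_t(x)<\infty$, put $R_a=B\,\mathbf r_{t,n}(x)/\eta_t(x)$.*

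**(a)** *We have $\|R_a\|\le4\cdot2^n$ for all $a$.*

**(b)** *Any family of the $R_a$ with pairwise distances greater than $64$ has at most $\exp(2\cdot4^nz^2)$ members.*

*Proof sketch.* First components of residuals serve as hypotheses that are hard to distinguish. Separated residuals give disjoint success events, even when they belong to different times. See Appendix A.2. ∎

The count in (b) covers all inputs and all times together. It depends neither on the kernel nor on the domain.

**Theorem 3.2 (Upper bound).** *Let Assumption 2.1 hold and let $\eta$ be attainable. With probability at least $1-\delta$, for all $x\in\mathcal X$, $t\in\mathbb N$ and $n\ge0$,*
$$|f(x)-\mu_{t,n}(x)|\le300\,\big(2^n+2^{-n}\kappa_t\big)\,\eta_t(x).\tag{3}$$
*In particular, KRR with $n=\lceil\log_4\kappa_t\rceil$ has competitive ratio $750\sqrt{\kappa_t}$.*

*Proof sketch.* On the net given by Lemma 3.1(b), a scaling factor of order $2^nz$ suffices. The full factor $\beta_t$ is paid only on the difference between a point and its net point. See Appendix A.3. ∎

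For comparison, inserting Lemma 3.1(a) into (1) gives $4(2^n+\kappa_t)\eta_t(x)$, which is at least $\kappa_t\eta_t(x)$ for every $n$. The gain in (3) is the factor $2^{-n}$ in front of $\kappa_t$.

### 3.1 A Lower Bound for All Estimators

**Assumption 3.3.** There are an interior point $x_0$ of $\mathcal X$, a number $\gamma>0$, and a linear isometry $J:\mathbb R^d\to\mathcal H_k$ with range orthogonal to $\phi(x_0)$, such that
$$\phi(x_0+v)=\phi(x_0)+\gamma Jv+o(\|v\|)\quad\text{as }v\to0.$$

This holds for the linear kernel at $x_0=0$. It also holds for every nonconstant isotropic $C^2$ kernel, including the squared exponential kernel and Matérn kernels with $\nu>1$.

**Theorem 3.4 (Lower bound).** *Let Assumption 3.3 hold and let $d\ge\max\{100,z^2\}$. There is $K=K(k,\mathcal X,\delta)$ with the following property. For every $m\in\mathbb N$ with $mB^2/\sigma_M^2\ge K$, there are $t=2dm$ inputs for which the competitive ratio of every estimator obeys*
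$$G_t\ge\tfrac1{25}\,(d/z^2)^{1/4}.$$
*If $B^2/\sigma_M^2\ge K$, one may take $m=1$, and then $G_t\ge\sqrt{\kappa_t}/50$.*

*Proof sketch.* For each input there is an attainable bound that is narrow near that input. We construct two experiments in which the query and the data have comparable joint laws. In one, $f$ is large at the query. In the other, $f=0$, and the query is a small noise-dependent displacement of an input chosen independently of the data. The narrow bounds force incompatible estimates. See Appendix A.4. ∎

### 3.2 Low Local Dimension

Theorem 3.4 uses many directions near a single input. Without such directions, a nonlinear estimator does better.

Let $\mathcal S_n$ be the set of unit vectors $\mathbf r_{t,n}(x)/\sigma_{t,n}(x)$, over all $t$ and all $x$ with $k(x,x)>0$. We say that the *local dimension is at most $D\ge1$* if the following holds for all $n$ and $0<\varepsilon\le s\le1/2$: every subset of $\mathcal S_n$ of diameter at most $s$ is a union of at most $(2s/\varepsilon)^D$ sets of diameter at most $\varepsilon$.

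Put $\lambda=\max\{1,(D/z^2)^{1/4}\}$ and $n_*=\lceil\log_2\lambda\rceil$. Given $(t,x)$, let $\bar n$ be the first $n\ge n_*$ with $\sigma_{t,n}(x)\ge\frac12\sqrt{k(x,x)}$. The *clipped estimate* is computed in three steps.

1. Start from $\mu_{t,n_*}(x)$.
2. For $n=n_*,\dots,\bar n$ in turn, project the current value onto the interval with center $\mu_{t,n}(x)$ and radius $5B\sigma_{t,n}(x)$.
3. Project onto the interval with center $0$ and radius $B\sqrt{k(x,x)}$.

**Theorem 3.5.** *If Assumption 2.1 holds and the local dimension is at most $D$, the clipped estimator has competitive ratio $C\max\{1,(D/z^2)^{1/4}\}$ at all times.*

*Proof sketch.* Where $B\sigma_{t,n}(x)$ is large compared with $\eta_t(x)$, chaining replaces $\beta_t$ by $\sqrt D$. Clipping exploits the first such level without knowledge of $\eta$. See Appendix A.5. ∎

The exponent $1/4$ is optimal. Apply Theorem 3.4 with $m=1$ to the linear kernel on the unit ball, and set $x_i=0$ for $i>2d$. Each $\mathcal S_n$ then lies in a union of $2d$ subspaces of dimension $d$. A volume estimate gives covers of size $2d\,(5s/\varepsilon)^d$, so the local dimension is at most $4d$.

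### 3.3 Remarks

Theorems 3.2 and 3.5 use attainability only through the two conclusions of Lemma 3.1. These involve just the kernel, the inputs and $\eta$. Any $\eta$ for which they are verified at all levels $n$ therefore yields a valid error bound.

The results concern orders of magnitude. The constants are not optimized, and we claim no numerical gain over (1) at moderate sample sizes.

Theorems 3.2 and 3.4 match in terms of $\kappa_t$, which uses the smaller of $Z_t$ and $5^t$. In terms of $Z_t$ alone, Proposition 5.1 below is sharp for KRR. For arbitrary estimators, a gap of order $(\ln d)^{1/4}$ remains in that parametrization, since a polynomially fine grid on a $d$-dimensional ball has $\ln Z_t\asymp d\ln d$.

## 4 Discussion and Related Work

**Pointwise and uniform optimality.** At a single input, affine estimators are optimal up to a constant (Donoho, 1994). Lemma 3.1(a) is the two-point argument behind that theory. Treating each functional at a reduced confidence level and taking a union bound gives a ratio of order $\kappa_t$. This is the route of Teutsch et al. (2026), and of the contrast design for the uniform norm in Juditsky & Nemirovski (2020, Section 3.2). To our knowledge, $\kappa_t$ was the best ratio available for arbitrary kernels and inputs.

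Sup-norm convergence rates for KRR are known under additional assumptions on the kernel and the design; see Yang et al. (2017) and Peng (2026). Theorem 3.2 needs no such assumptions, and it compares with bounds of every shape.

**Lower bounds.** Lattimore (2023) and Hu & Simchi-Levi (2026) show that adaptively chosen inputs force wider confidence intervals. The obstruction in Theorem 3.4 is different, since our inputs are deterministic. It is closer in spirit to Cai et al. (2007), who quantify a conflict between global and local risks over smoothness classes. We are not aware of an earlier determination of the best ratio against all uniform bounds.

**Techniques.** The scale-by-scale packing in Lemma 3.1(b) follows the Hilbert space duality argument for entropy numbers of Tomczak-Jaegermann (1987); see also Artstein et al. (2004). We adapt it to testing with a growing data set. Theorem 3.4 uses the second-moment method for mixtures (Ingster & Suslina, 2003), combined with a coupling of the query point. Clipping is a variant of the method of Lepskii (1990), and of the combination of confidence levels in Devroye et al. (2016). The geometry of Proposition 5.1 resembles the example on the suboptimality of least squares recalled by Juditsky & Nemirovski (2020, Section 1.1).

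## 5 Examples

### 5.1 Choice of the Regularization Parameter

The choice $\varrho=z\sigma_M/B$ is optimal up to a constant at a single input. The choice $\varrho=\beta_t\sigma_M/B$ minimizes (1) up to a factor $\sqrt2$. The next result shows that both can make the *actual error* too large by a factor of order $\kappa_t$.

**Proposition 5.1.** *Let $d\ge\max\{100,z^2\}$ and $\sigma_M=1$. Take the linear kernel on $\mathbb R^{d+1}$, the $t=d+1$ inputs $e_0,\dots,e_d$, and*
$$\mathcal X=\{e_0,\dots,e_d\}\cup\mathcal C,\qquad\mathcal C=\Big\{e_0+\frac z{B\sqrt d}\sum_{i=1}^dv_ie_i:\ v\in\{\pm1\}^d\Big\}.$$
*Use singleton cells in (2). The bound equal to $2z$ on $\mathcal C$ at time $t$, and infinite elsewhere, is attainable. Suppose KRR satisfies $G$ times this bound.*

**(a)** *If $B=2^nz$ and KRR uses $\varrho_n$, then $G\ge(2^n+2^{-n}\kappa_t)/16$.*

**(b)** *If $B^2=z\sqrt d$, then $G\ge\sqrt{\kappa_t}/6$ for any regularization parameter, even one that depends on the bound, the query and the data.*

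Thus (3) is sharp at every level $n$. The proof is in Appendix A.6.

### 5.2 The Exponential Kernel

**Proposition 5.2.** *Let $k(x,x')=\exp(-|x-x'|/l)$ on a compact interval.*

**(a)** *For every $l>0$ and every input sequence, the local dimension is at most $16$. Hence the clipped estimator has a universally bounded competitive ratio.*

**(b)** *Let $\mathcal X=[0,1]$, $l=B=\sigma_M=1$, and $x_i=i/t$ for $i\le t$. For fixed $\delta$ and large $t$, every linear estimator $\hat f_t(x)=h(x)^\top\mathbf y_t$ has $G_t\ge c_\delta(\ln t)^{1/8}$, where $c_\delta>0$ depends only on $\delta$.*

Part (b) quantifies the familiar difference between pointwise and uniform bandwidths. Part (a) shows that clipping removes this conflict for all bounds and all designs. The proof is in Appendix A.7.

## 6 Conclusions

Measured against every uniform bound of every estimator, the loss of kernel regression can be reduced from the relative scaling factor to its square root. A change of the regularization parameter achieves this, and no estimator does better in the worst case. For kernels of low local dimension, clipping gives a further improvement.

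## A Proofs

### A.1 Preliminaries

Replacing $k$ by $(B/\sigma_M)^2k$ and dividing outputs and bounds by $\sigma_M$ reduces the problem to $B=\sigma_M=1$, with $\varrho_n=2^nz$. We use this normalization in A.2–A.5. In the upper bounds we ignore inputs with $k(x,x)=0$, where $f$ and both estimates vanish.

Fix $n$ and write $\varrho=\varrho_n$. Let $Q_t$ be the orthogonal projection in $\mathcal H_k\oplus\ell^2$ onto the orthogonal complement of $\{(\phi(x_i),\varrho e_i):i\le t\}$. The ranges of these projections decrease with $t$. Identifying $u\in\mathcal H_k$ with $(u,0)$, the normal equations give $\mathbf r_{t,n}(x)=Q_t\phi(x)$. Moreover,
$$f(x)-\mu_{t,n}(x)=\big\langle Q_t\phi(x),\,(f,\mathbf M_t/\varrho)\big\rangle.\tag{4}$$
If $V=(g,w)$ lies in the range of $Q_t$, then $g(x_i)=-\varrho w_i$ for $i\le t$. Hence
$$\|g\|\le\|V\|,\qquad\sum_{i\le t}g(x_i)^2\le\varrho^2\|V\|^2.\tag{5}$$

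Let $\mathbb P_f$ be the law of the data under Gaussian noise. For an event $E$ determined by $\mathbf y_t$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$\mathbb P_f[E]^2\le\mathbb P_0[E]\,\exp\Big(\sum_{i\le t}f(x_i)^2\Big).\tag{6}$$

Assumption 2.1 gives $\mathbb P[|v^\top\mathbf M_t|>u\|v\|]\le2e^{-u^2/2}$. For Gaussian noise, the factor $2$ can be dropped. Finally, $e^{-\varrho_n^2/2}=\delta^{4^n}$.

### A.2 Proof of Lemma 3.1

Let $\hat f$ satisfy $\eta$. For $a=(t,x)$, put $u_a=\phi(x)/\eta_t(x)$ and $F_a=\hat f_t(x)/\eta_t(x)$. Then $R_a=Q_tu_a$. For every $\|f\|\le1$, with $\mathbb P_f$-probability at least $1-\delta$, we have $|F_a-\langle f,u_a\rangle|\le1$ for all $a$.

**(a)** Suppose $\|R_a\|>4\varrho/z$. Let $g$ be the first component of $R_a$, and put $f=zg/(2\varrho\|R_a\|)$. By (5), $\|f\|\le1$ and $\sum_{i\le t}f(x_i)^2\le z^2/4$. Also $\langle g,u_a\rangle=\|R_a\|^2$, so $\langle f,u_a\rangle>2$.

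The event $E=\{F_a>1\}$ therefore has $\mathbb P_f[E]\ge3/4$ and $\mathbb P_0[E]\le\delta$. Now (6) gives $9/16\le\sqrt\delta\le1/2$, a contradiction.

**(b)** We first prove a local statement.

*Claim.* Let $s\ge64$. If $R_{a_1},\dots,R_{a_m}$ have pairwise distances in $(s,4s]$, then $m\le2^{17}\exp((64\varrho/s)^2)$.

Order the points so that their times satisfy $t_1\le\dots\le t_m$. Put
$$v_j=u_{a_j}-u_{a_1},\qquad V_j=Q_{t_j}v_j,\qquad W_j=(Q_{t_1}-Q_{t_j})u_{a_1}.$$
Then $R_{a_j}-R_{a_1}=V_j-W_j$ with $V_j\perp W_j$, so $\|V_j\|^2$ and $\|W_j\|^2$ lie in $[0,16s^2]$. By the pigeonhole principle, there is an index set $I$ with $|I|\ge2^{-16}m$ on which each of these two quantities varies by at most $s^2/16$.

Let $i<j$ belong to $I$. The projections $Q_{t_1}-Q_{t_j}$ increase with $j$, so
$$\|W_j-W_i\|^2=\|W_j\|^2-\|W_i\|^2\le s^2/16.$$
Thus $\|V_i-V_j\|>3s/4$, and
$$\langle V_i-V_j,V_i\rangle=\tfrac12\big(\|V_i-V_j\|^2+\|V_i\|^2-\|V_j\|^2\big)>s^2/4.$$
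Let $f_j$ be $16/s^2$ times the first component of $V_j$. By (5), $\|f_j\|\le64/s\le1$ and $\sum_{l\le t_j}f_j(x_l)^2\le(64\varrho/s)^2$. Both $V_i$ and $V_j$ lie in the range of $Q_{t_i}$, so
$$\langle f_i-f_j,v_i\rangle=\frac{16}{s^2}\langle V_i-V_j,V_i\rangle>4.\tag{7}$$

For $j\in I$, define
$$E_j=\big\{|F_{a_l}-\langle f_j,u_{a_l}\rangle|\le1\text{ for all }l\le j\big\}.$$
This event is determined by $\mathbf y_{t_j}$. If $E_i$ and $E_j$ intersected, we would have $|\langle f_i-f_j,u_{a_l}\rangle|\le2$ for both $l=1$ and $l=i$, contradicting (7). So the events are disjoint. By (6), each has $\mathbb P_0$-probability at least $\frac12\exp(-(64\varrho/s)^2)$. The claim follows.

Now let $\mathcal P(s)$ be the supremum of the sizes of families with pairwise distances greater than $s$. In a finite such family, choose a maximal subfamily with distances greater than $2s$. Assign each point to a chosen point within distance $2s$. The resulting groups have diameter at most $4s$, so
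$$\mathcal P(s)\le2^{17}\exp\big((64\varrho/s)^2\big)\,\mathcal P(2s)\qquad(s\ge64).$$
By (a), $\mathcal P(s)\le1$ for $s\ge8\cdot2^n$. Iterating, and using $\varrho^2\ge2\cdot4^n$, we obtain
$$\ln\mathcal P(64)\le12\max\{n-3,0\}+\tfrac43\varrho^2\le2\varrho^2.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Nets.** Let $\mathcal A=\{(t,x):\eta_t(x)<\infty\}$. For each $n$, build a set $\mathcal N_n\subset\mathcal A$ by processing $t=1,2,\dots$ in order. At time $t$, add points $(t,x)$ for as long as the residuals $R_a$ can be kept more than $64$ apart.

By Lemma 3.1, $|\mathcal N_n|\le e^{2\varrho_n^2}$. Every $a\in\mathcal A$ has a net point $p_n(a)$, at the same or an earlier time, with $\|R_a-R_{p_n(a)}\|\le64$. Write $h_a=\mathbf h_{t,n}(x)/\eta_t(x)$, so that $-\varrho_nh_a$ is the second component of $R_a$.

**Representatives.** If $Z_t>5^t$, call every point of $\mathcal A$ at time $t$ a representative. Otherwise, in each cell on which $\eta_t$ is not identically infinite, choose a representative at which $\eta_t$ is at most twice its infimum over the cell. This infimum is positive, because $\eta_t\ge\sigma_{t,0}/4$ by Lemma 3.1(a), and $\sigma_{t,0}$ varies by at most a factor $2$ on a cell by (2).

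**Good event.** Write $\mathbf M$ for the noise sequence, and consider three conditions.

1. For all $n$ and $a\in\mathcal N_n$, we have $|h_a^\top\mathbf M|\le3\varrho_n\|h_a\|$.
2. For all $n$ and all representatives $a=(t,x)$, the vector $w=h_a-h_{p_n(a)}\in\mathbb R^t$ obeys $|w^\top\mathbf M|\le2(\beta_t+\varrho_n)\|w\|$.
3. For all $i$, we have $|M_i|\le z\sqrt{2i}$.

Condition 1 fails with probability at most $2\sum_n\delta^{5\cdot4^n}\le\delta/64$.

For fixed $(n,t)$, condition 2 follows from at most $N_t$ scalar tail bounds at level $\beta_t+\varrho_n$. If $Z_t\le5^t$, apply them to the vectors $w$. Otherwise apply them to a $1/2$-net of the unit sphere in $\mathbb R^t$ of size at most $5^t$, which gives $\|\mathbf M_t\|\le2(\beta_t+\varrho_n)$. The total failure probability is at most
$$\sum_{n,t}2N_te^{-\beta_t^2/2}\delta^{4^n}=\frac\delta2\sum_n\delta^{4^n}\le\frac\delta6.$$

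Condition 3 fails with probability at most $2\sum_{i\ge1}\delta^{2i}\le8\delta/15$. The three probabilities sum to less than $\delta$. Assume from now on that all three conditions hold.

**Error bound.** At a representative $a=(t,x)$, identity (4) and Lemma 3.1(a) give
$$\frac{|f(x)-\mu_{t,n}(x)|}{\eta_t(x)}\le\|R_a\|+3\|R_{p_n(a)}\|+128\,\frac{\beta_t+\varrho_n}{\varrho_n}\le144\,(2^n+2^{-n}\kappa_t).$$
For any other $(t,x)\in\mathcal A$, let $x'$ represent its cell. Condition 3 gives $\|(f,\mathbf M_t/\varrho_n)\|\le t+1$. By (4) and (2), the errors at $x$ and $x'$ differ by at most $\sigma_{t,0}(x)\le4\eta_t(x)$. Since $\eta_t(x')\le2\eta_t(x)$, inequality (3) follows.

For $n=\lceil\log_4\kappa_t\rceil$, we have $2^n+2^{-n}\kappa_t\le\frac52\sqrt{\kappa_t}$. ∎

### A.4 Proof of Theorem 3.4

**Design.** Put $b=(z\sqrt d)^{1/2}$ and $\omega=(2m)^{-1/2}$. In the original units, let $\varepsilon=b\omega\sigma_M/(\gamma B)$, and write $x(u)=x_0+\varepsilon u$ for $\|u\|\le1$. After normalization, Assumption 3.3 gives
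$$\|\phi(x(u))-\phi(x_0)-b\omega Ju\|\le b\omega\vartheta\qquad(\|u\|\le1),\tag{8}$$
where $\vartheta\to0$ as $\varepsilon\to0$. Choose $K$ so large that all $x(u)$ lie in $\mathcal X$ and $b\vartheta\sqrt d\le1/200$.

Observe each of the points $x(\pm e_i)$ exactly $m$ times. Let $A\in\mathbb R^{t\times d}$ have row $\pm\omega e_i^\top$ for each observation at $x(\pm e_i)$. Its columns are orthonormal and orthogonal to the all-ones vector. Put $Y=A^\top\mathbf y_t$, and let $\bar y$ be the mean of the outputs.

**Attainable bounds.** For $\|w\|\le1$, estimate every value $f(x(u))$ by $\bar y+\omega w^\top Y$. By (8), $\mathbb E[\bar y]$ is within $b\omega\vartheta$ of $f(x_0)$, and $\mathbb E[Y_i]$ is within $b\vartheta$ of $b\langle f,Je_i\rangle$. The bias is therefore at most $b\omega(\|u-w\|+(2+\sqrt d)\vartheta)$.

The noise term is a single Gaussian variable with variance at most $\omega^2(1+1/d)$. Hence the bound
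$$\eta^w_t(x(u))=\omega\big(2z+b\|u-w\|\big),$$
set to infinity at all other inputs and times, is attainable.

Suppose that $\hat f$ satisfies $G\eta^w$ for every $\|w\|\le1$, with $G<b/(25z)$. We derive a contradiction.

**First experiment.** Under $\mathbb Q_1$, let $U\sim\mathcal N(0,\mathbf I_d/(2d))$ and $\mathbf y_t=bAU+\xi$, with $\xi$ an independent standard Gaussian vector. Put
$$s=\frac{b^2}{2d}=\frac z{2\sqrt d}\le\frac12,\qquad\alpha=\frac s{b(1+s)},\qquad W=U-\alpha Y.$$
Then $Y\sim\mathcal N(0,(1+s)\mathbf I_d)$. The Gaussian vectors $W$, $Y$ and $\mathbf y_t-AY$ are uncorrelated, hence independent. The covariance of $W$ is $\mathbf I_d/(2d(1+s))$.

Let $E$ be the event that
$$\tfrac14\le\|U\|^2\le1,\qquad\|W\|\le1,\qquad\|Y\|\le2\sqrt d,\qquad\hat f_t(x(U))\ge\omega(b/5-2Gz).$$
By Chebyshev's inequality for $\chi^2_d$, the first three conditions fail with probabilities at most $8/d$, $2/d$ and $1/d$.

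Fix $U$ satisfying the first condition and take $f=JU$. By (8), $f(x(U))\ge b\omega(1/4-\vartheta)\ge b\omega/5$. The bound $G\eta^U$ shows that the fourth condition has $\mathbb P_f$-probability at least $1-\delta$.

Again by (8), the mean of $\mathbf y_t$ under $\mathbb P_f$ is within $b\vartheta\sqrt d\le1/200$ of $bAU$. The two Gaussian laws thus differ by at most $1/200$ in total variation. Consequently,
$$\mathbb Q_1[E]\ge\tfrac34-\tfrac1{200}-\tfrac{11}d\ge0.635.\tag{9}$$

**Second experiment.** Under $\mathbb Q_0$, let $W$ have the same law as before, let $\mathbf y_t=\xi$ be independent of $W$, and define $U=W+\alpha Y$. These data come from $f=0$.

Condition on $W$ with $\|W\|\le1$. With probability at least $1-\delta$, the bound $G\eta^W$ holds at all inputs simultaneously, and so also at $x(U)$ when $\|U\|\le1$. If $\|Y\|\le2\sqrt d$, then $b\|U-W\|\le2s\sqrt d=z$. In that case
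$$\hat f_t(x(U))\le3Gz\omega<\omega(b/5-2Gz).$$
Therefore $\mathbb Q_0[E]\le\delta$.

**Comparison.** As laws of $(W,Y,\mathbf y_t-AY)$, the two experiments differ only in the variance of $Y$. A Gaussian integral gives
$$\mathbb E_{\mathbb Q_0}\Big[\Big(\frac{d\mathbb Q_1}{d\mathbb Q_0}\Big)^2\Big]=(1-s^2)^{-d/2}\le e^{2ds^2/3}=e^{z^2/6}=\delta^{-1/3}.$$
By Cauchy–Schwarz, $\mathbb Q_1[E]\le\delta^{1/3}<0.63$, contradicting (9). Thus $G\ge b/(25z)=(d/z^2)^{1/4}/25$.

For $m=1$, we have $\beta_t^2\le2\ln(4\pi_{2d})+4d\ln5+z^2\le8d$. This gives $G\ge\sqrt{\kappa_t}/50$. ∎

### A.5 Proof of Theorem 3.5

We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $(X_v)_{v\in T}$ be a separable process whose increments are sub-Gaussian with variance proxy $\|v-v'\|^2$, and let $N(T,\varepsilon)$ be the covering number of $T$. With probability at least $1-2e^{-u^2}$,
$$\sup_{v,v'\in T}|X_v-X_{v'}|\le C\Big(\int_0^\infty\sqrt{\ln N(T,\varepsilon)}\,d\varepsilon+u\operatorname{diam}T\Big).$$

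**Error at levels with large residual.** Fix an attainable $\eta$ and a level $n\ge n_*$, and use $R_a$ and $h_a$ as in A.3. Among the $R_a$ of norm at least $512$, choose a maximal family with pairwise distances greater than $64$. It has at most $e^{2\varrho_n^2}$ members. Fix a member $R_{a'}$, put $q=\|R_{a'}\|$, and let $T$ be the set of $R_a$ within distance $64$ of it.

Norms in $T$ lie in $[q-64,q+64]\subset[q/2,2q]$. The directions of the elements of $T$ therefore form a subset of $\mathcal S_n$ of diameter at most $256/q\le1/2$. For $\varepsilon\le128$, split the directions into sets of diameter $\varepsilon/(4q)$ and the norms into intervals of length $\varepsilon/2$. This gives $N(T,\varepsilon)\le(2048/\varepsilon)^{D+1}$.

Apply Dudley's inequality to $\varrho_nh_a^\top\mathbf M$ on $T$ with $u=3\varrho_n$. The process is separable because its weights lie in $\bigcup_t\mathbb R^t$. Also require $|h_{a'}^\top\mathbf M|\le3\varrho_n\|h_{a'}\|\le3q$. Summed over all members and levels, the failure probability is at most $4\sum_n\delta^{5\cdot4^n}\le\delta$.

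Fix $(t,x)$ and abbreviate $s_n=\sigma_{t,n}(x)$ and $\eta=\eta_t(x)<\infty$. Since $\sqrt D/\varrho_n\le\lambda$ for $n\ge n_*$, on the good event (4) gives
$$|f(x)-\mu_{t,n}(x)|\le4s_n+C_1\lambda\eta\quad\text{whenever }n\ge n_*\text{ and }s_n\ge512\eta,\tag{10}$$
with $C_1$ universal.

**Clipping.** The formula $s_n^2=\min_h\{\|\phi(x)-\sum_ih_i\phi(x_i)\|^2+\varrho_n^2\|h\|^2\}$ shows that $s_n\le s_{n+1}\le2s_n$.

If $s_{\bar n}<512\eta$, then $\sqrt{k(x,x)}<1024\eta$. The final projection then leaves an error of at most $2048\eta$.

Otherwise, let $n'\le\bar n$ be the first level $n\ge n_*$ with $s_n\ge512\eta$. If $n'>n_*$, then $s_{n'}\le1024\eta$. If $n'=n_*$, then $s_{n'}\le8\lambda\eta$ by Lemma 3.1(a). By (10), the error after step $n'$ is at most $9s_{n'}+C_1\lambda\eta\le C\lambda\eta$.

Consider a later step $n$. If its interval contains $f(x)$, the error does not increase. If not, (10) forces $s_n<C_1\lambda\eta$, and the error after the step is at most $9s_n+C_1\lambda\eta\le10C_1\lambda\eta$. The final interval always contains $f(x)$. ∎

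### A.6 Proof of Proposition 5.1

Index the observations by $0,\dots,d$. The constant estimate $y_0$ has error at most $z+|M_0|$ on $\mathcal C$, so the bound is attainable. Since $|\mathcal X|\le2^{d+1}$, we have $\beta_t^2\le3d$, and hence $\sqrt d/z\ge\kappa_t/2$.

KRR with parameter $\varrho$ equals $\theta\,x^\top\mathbf y_t$, where $\theta=1/(1+\varrho^2)$. Take $f(x)=Be_0^\top x$. By independence and Chebyshev's inequality, the event
$$M_0\le0,\qquad\sum_{i=1}^d|M_i|\ge d/2$$
has probability at least $\frac12(1-5/d)>\delta$. On this event, consider the point of $\mathcal C$ with $v_i=-\operatorname{sign}M_i$. Simultaneously for all $\theta\in[0,1]$, the error there is at least
$$(1-\theta)B+\theta\,\frac{z\sqrt d}{2B}.$$
For (a), we have $\varrho_n=1$ and $\theta=1/2$. For (b), the expression is at least $B/2$ for every $\theta$. Dividing by $2z$ proves both claims. ∎

### A.7 Proof of Proposition 5.2

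**(a)** Fix $n$. Put $S_{t,x}=Q_t\phi(x)/\sigma_{t,n}(x)$, and let $c_t(x,x')=\langle S_{t,x},S_{t,x'}\rangle$ be the posterior correlation.

The Gaussian process with covariance $k$ is Markov. Noisy point observations preserve this property, since they change only the diagonal of its tridiagonal precision matrices. Thus
$$c_t(x,x'')=c_t(x,x')\,c_t(x',x'')\qquad(x\le x'\le x'').$$

Next, $0<c_{t+1}\le c_t$. To see this, write $c=c_t(x,x')$, $p=c_t(x,x_{t+1})$ and $q=c_t(x',x_{t+1})$. The rank-one update gives, for some $\theta\in(0,1)$,
$$c_{t+1}(x,x')=\frac{c-\theta pq}{\sqrt{(1-\theta p^2)(1-\theta q^2)}}.$$
If $x_{t+1}$ lies between $x$ and $x'$, then $c=pq$ and the numerator is $c(1-\theta)$. Otherwise, by symmetry, assume $q=pc$. The fraction then equals $c\sqrt{(1-\theta p^2)/(1-\theta q^2)}$. In both cases it lies in $(0,c]$.

Now take a subset of $\mathcal S_n$ of diameter at most $s\le1/2$, and let $(t_0,x^\circ)$ index a member of earliest time. Every member $(t,x)$ obeys
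$$1-\frac{s^2}2\le\langle S_{t,x},S_{t_0,x^\circ}\rangle=c_t(x,x^\circ)\,\frac{\sigma_{t,n}(x^\circ)}{\sigma_{t_0,n}(x^\circ)}\le c_{t_0}(x,x^\circ).$$
Put $v_x=S_{t_0,x}$. It follows that $\|v_x-v_{x^\circ}\|\le s$ and $\|v_x-S_{t,x}\|\le2s$. Since $S_{t,x}=Q_tv_x/\|Q_tv_x\|$, we obtain
$$\|v_x-Q_tv_x\|\le2s,\qquad\|Q_tv_x\|=\langle v_x,S_{t,x}\rangle\ge1-2s^2\ge\tfrac12.$$

By multiplicativity, $c_{t_0}(x,x')=e^{-|\tau(x)-\tau(x')|}$ for a monotone function $\tau$. Members satisfy $|\tau(x)-\tau(x^\circ)|\le s^2$. Put $\varepsilon'=\varepsilon/6$ and split the members in two stages.

1. Group them by $\tau(x)$, in intervals of length $\varepsilon'^2/2$. There are at most $145(s/\varepsilon)^2$ groups. Within each, the vectors $v_x$ differ by at most $\varepsilon'$.
2. In each group fix one such vector $v$. Split the group by the value of $\|v-Q_tv\|^2\in[0,9s^2]$, in intervals of length $\varepsilon'^2$. This gives at most $325(s/\varepsilon)^2$ parts. Because the projections are nested, the vectors $Q_tv$ in a part differ by at most $\varepsilon'$.

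Within a part, the vectors $Q_tv_x$ differ by at most $3\varepsilon'$. Normalization is $2$-Lipschitz on vectors of norm at least $1/2$, so each part has diameter at most $\varepsilon$. The number of parts is at most $145\cdot325\,(s/\varepsilon)^4\le(2s/\varepsilon)^{16}$.

**(b)** Constants may now depend on $\delta$. If $\|f\|\le1$, then $|f(x)-f(x')|\le\sqrt{2|x-x'|}$. Averaging the $m$ nearest observations therefore has bias at most $\sqrt{2m/t}$. With probability at least $1-\delta$, its noise is at most $z/\sqrt m$ at one given input. A union bound over the windows gives $\sqrt{2\ln(t/\delta)/m}$ for all inputs.

Optimizing $m$ shows that, for some $C_1\ge1$, two kinds of bounds are attainable at time $t$: the value $C_1t^{-1/4}$ at any single input, and the value $C_1(\ln t/t)^{1/4}$ everywhere.

Let a linear estimator have ratio $G$. We may assume $1\le G\le(\ln t)^{1/8}$. Put $H=4C_1Gt^{-1/4}$. By the single-input bounds and the symmetry of the noise, the bias is at most $H/4$ at every input, for every $\|f\|\le1$.

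For large $t$, the interval contains at least $t^{1/3}$ disjointly supported tent functions $f_j$ of height $H$ and half-width $2H^2$. Let $p_j$ be their centers. These functions lie in the unit ball, because
$$\|f\|^2=\tfrac12\Big(f(0)^2+f(1)^2+\int_0^1(f^2+f'^2)\Big).$$
The vector $\mathbf f_j$ of values of $f_j$ at the inputs has norm at most $3H^2\sqrt t$. For $i\ne j$, the bias bound gives $(h(p_j)-h(p_i))^\top\mathbf f_j\ge H/2$. Hence $\|h(p_j)-h(p_i)\|\ge1/(6H\sqrt t)$.

Sudakov's inequality states that $N$ vectors at pairwise distance at least $\varepsilon$ have expected Gaussian maximum at least $c\varepsilon\sqrt{\ln N}$ (Vershynin, 2018, Theorem 7.4.1). Thus $F=\max_j|h(p_j)^\top\mathbf M_t|$ obeys
$$\mathbb E[F]\ge c\sqrt{\ln t}\,/(H\sqrt t).$$

On the other hand, the uniform bound at $f=0$ gives $\mathbb P[F\le\Lambda]\ge3/4$, where $\Lambda=GC_1(\ln t/t)^{1/4}$. A standard Gaussian exceeds $1$ in absolute value with probability greater than $1/4$, so $\|h(p_j)\|\le\Lambda$ for all $j$. Therefore $F$ is a $\Lambda$-Lipschitz function of $\mathbf M_t$ with median at most $\Lambda$. Gaussian concentration about the median gives $\mathbb E[F]\le2\Lambda$. Comparing the two estimates yields $G^2\ge c(\ln t)^{1/4}$. ∎
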